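# A Short Proof of Selection Consistency for the Functional Additive Regression Operator

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Lee, Li, Li, and Zhao (2023) showed that penalized estimation of the functional additive regression operator recovers a nonparametric functional graphical model with exponentially many nodes. In this article, we give a short proof of their selection theorem, for the same estimator and under the same five assumptions. We exhibit an explicit operator that nearly satisfies the optimality condition, and show by a single inner product that the estimator has the same support. No intermediate estimator is needed, and no sample operator is inverted. The resulting bound is nonasymptotic, with explicit constants. We also show by an example that, in one boundary regime, the constant implicit in the original tuning condition cannot be arbitrary. Our proof requires that constant to be small in this regime only.

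**KEYWORDS** Additive conditional independence; Graphical model; Neighborhood selection; Source condition; Sparsistency.

## 1. Introduction

### 1.1. Motivation and Proposal

Many studies record a large number of curves on each subject, such as the signals from the electrodes of an EEG cap, and ask which curves depend directly on which others. Lee, Li, Li, and Zhao (2023), hereafter LLLZ, addressed this question by regressing each random function on all the others. Their coefficients are operators between reproducing kernel Hilbert spaces, and a penalty sets some of them to zero. The remaining ones form an estimate $\hat N$ of the neighborhood $N$ of the node.

Their main result, Theorem 5, bounds the probability of a selection error. Let $n$ be the sample size, $p$ the number of nodes, $\lambda$ the penalty parameter, and $s=|N|$. Let $b$ and $h$ be the minimum and the sum of the norms of the true coefficients on $N$. All of these may vary with $n$. The theorem states that, if $\lambda\to0$ and

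$$\lambda^{1/2}\le K\,b^3h^{-2}s^{-11/4},\tag{1}$$

where the constant $K$ is left implicit, then

$$P(\hat N\ne N)=(p-s)\Big[O\big\{\exp(-n\lambda^3s^{-7/2})\big\}+O\big\{\exp(-n\lambda^3b^6h^{-4}s^{-19/2})\big\}\Big].\tag{2}$$

Their Theorems 6 and 7, on graph recovery and on partially observed functions, are derived from this result and its proof.

In this article, we propose a direct proof. Let $\beta$ be the true coefficient and $\Sigma$ the covariance operator of the predictors. The assumptions of LLLZ supply an operator $w$ such that $\Sigma w$ is a subgradient of half the penalty at $\beta$. The nonrandom operator $\beta-\lambda w$ then has the correct support, and it satisfies the sample optimality condition up to a small residual that vanishes outside $N$. Monotonicity of the subgradient transfers its support to the estimator.

### 1.2. Related Work

Our argument draws on work in two areas, sparse selection in Hilbert spaces and regularization of inverse problems.

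To our knowledge, the only earlier proof of (2) is that of LLLZ. As outlined in their Sections 4 and 7, it has four steps:

1. A concentration inequality for covariance operators.
2. A concentration bound for an intermediate estimator that knows $N$, obtained through a further intermediate operator.
3. A series of inequalities showing that this estimator solves the full problem.
4. The deduction of selection consistency.

We keep the first step, which we reprove in a few lines, and replace the other three by one deterministic lemma.

Solving the problem on the true support first is the established route for the lasso (Wainwright 2009) and its kernel versions. Bach (2008) studied the squared group penalty with a fixed number of kernels, and formulated the irrepresentable condition through correlation operators. Suzuki, Tomioka, and Sugiyama (2011) studied an elastic-net version, and Lee, Li, and Zhao (2016) treated operator coefficients with $p$ fixed. Guo, Li, and Hsing (2023) obtained a nonasymptotic bound for a functional elastic net, with Gaussian predictors and a different irrepresentable condition. These results concern different settings, and we use none of them. Lin et al. (2026) extended operator-level neighborhood selection to distribution-valued nodes, with an asymptotic theory for a thresholding estimator.

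The comparison point $\beta-\lambda w$ comes from inverse problems. Resmerita (2005) used it to obtain rates in Bregman distance under a source condition; see also Bleyer and Leitão (2020, Theorem 2.3). Reading off a support from the stability of a dual variable is also a known idea (Duval and Peyré 2015; Garrigos, Rosasco, and Villa 2018). Our contribution is to combine the two for a random design, keeping the residual on the $s$ active blocks so that $p$ enters only through a union bound.

### 1.3. Organization

Sections 2 and 3 describe the model and the estimator. Section 4 states the results, and Section 5 discusses them. The proofs are in the Supplementary Appendix. Section S1 contains the whole proof of the selection theorem, while Sections S2 and S3 concern only the constants implicit in (1) and (2).

## 2. Model

In this section, we recall the setting and the five assumptions of LLLZ, then extract the consequences we need.

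### 2.1. Regression Operators and Neighborhoods

Let $X_1,\dots,X_p$ be random functions. Let $\kappa_j$ be a measurable kernel on the sample space of $X_j$, with a separable reproducing kernel Hilbert space $\mathcal H_j$. For a set $A$ of nodes, put $\mathcal H_A=\oplus_{j\in A}\mathcal H_j$ and $\phi_A=(\kappa_j(\cdot,X_j))_{j\in A}$. The covariance operators are

$$\Sigma_{AA'}=E(\phi_A\otimes\phi_{A'})-E\phi_A\otimes E\phi_{A'}.$$

For operators, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ always denote the Hilbert–Schmidt norm and inner product, and $\dagger$ denotes the Moore–Penrose inverse.

**Assumption 1.** For disjoint $A,A'$, $\operatorname{ran}(\Sigma_{AA'})\subseteq\operatorname{ran}(\Sigma_{AA})$. The regression operator $B^0_{AA'}=\Sigma_{AA}^\dagger\Sigma_{AA'}$ is Hilbert–Schmidt when $A'$ is a single node and $A$ is its complement.

**Assumption 2.** The kernels are uniformly bounded. Following LLLZ, the bound is normalized to $1$.

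Fix a node $i$. Its neighborhood $N=N_i$ is the smallest set of other nodes such that

$$\operatorname{cov}\big[f(X_i)-(B^0_{Ni}f)(X_N),\ g(X_{N^c})-(B^0_{NN^c}g)(X_N)\big]=0\tag{3}$$

for all $f\in\mathcal H_i$ and $g\in\mathcal H_{N^c}$. Here $N^c$ consists of the $p-s-1$ nodes outside $\bar N=N\cup\{i\}$. The edge set $\mathsf E$ joins each node to its neighbors.

Let $\mathcal B$ be the Hilbert space of vectors $B=(B_j)_{j\ne i}$ of Hilbert–Schmidt operators $B_j:\mathcal H_i\to\mathcal H_j$, and write $\|B\|_1=\sum_j\|B_j\|$. Vectors indexed by $N$ are extended by zeros. Set

$$\Sigma=\Sigma_{-i,-i},\quad\Gamma=\Sigma_{-i,i},\quad\beta=B^0_{Ni},\quad b=\min_{j\in N}\|\beta_j\|,\quad h=\|\beta\|_1.$$

Throughout, $s\ge1$ and $0<b\le h<\infty$, as is needed for (1) and the assumptions below to make sense.

### 2.2. Smoothness and Irrepresentability

Let $D_A=\operatorname{diag}(\Sigma_{jj}^{1/2}:j\in A)$. The correlation operators $C_{AA'}$ of Baker (1973) satisfy $\Sigma_{AA'}=D_AC_{AA'}D_{A'}$. Let $H$ multiply block $j\in N$ by $H_j=1+h/\|\beta_j\|$. The constants below depend on neither $n$ nor $i$.

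**Assumption 3.** $C_{NN}\ge c_0I$ for some $c_0>0$.

**Assumption 4.** There is $w\in\mathcal B$, supported on $N$, with $\Sigma_{NN}w=H\beta$ and $\max_j\|w_j\|\le c_1$.

**Assumption 5.** For some $0<\eta\le1$ and all $j\in N^c$,
$$\|D_jC_{jN}C_{NN}^{-1}\|\,\|C_{NN}D_Nw\|\le(1-\eta)h.$$

The operator $w$ is written $\mathsf C_i^0$ in LLLZ. Apart from the bound on the kernels, the assumptions enter our proof only through the next proposition and the bound on $w$.

**Proposition 1.** Suppose Assumptions 1–5 hold, and let $\xi=\Sigma w$. Then $\Gamma=\Sigma\beta$, $sb\le h\le c_1s$, and

$$\xi_j=\beta_j+h\beta_j/\|\beta_j\|\quad(j\in N),\qquad\|\xi_j\|\le(1-\eta)h\quad(j\in N^c).$$

## 3. Estimation

Given $n$ independent copies of $(X_1,\dots,X_p)$, define $\hat\Sigma_{AA'}$, $\hat\Sigma$ and $\hat\Gamma$ by replacing $E$ with the sample mean $E_n$. The estimator $\hat B$ of LLLZ minimizes

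$$-2\langle\hat\Gamma,B\rangle+\langle B,\hat\Sigma B\rangle+\lambda\|B\|^2+\lambda\|B\|_1^2\tag{4}$$

over $\mathcal B$. It exists and is unique, because (4) is continuous and strongly convex. The estimated neighborhood is $\hat N=\hat N_i=\{j:\hat B_j\ne0\}$. The estimated graph $\hat{\mathsf E}$ joins $i$ and $j$ when $j\in\hat N_i$ or $i\in\hat N_j$; all results also hold with "and" in place of "or".

We record two elementary facts. Call $z\in\mathcal B$ a *sign* of $B$ if $\|z_j\|\le1$ and $B_j=\|B_j\|z_j$ for all $j$. Then $\langle z,B\rangle=\|B\|_1$, and $\langle z,B'\rangle\le\|B'\|_1$ for every $B'$. Put

$$G(B)=(\hat\Gamma-\hat\Sigma B)/\lambda,\qquad\hat h=\|\hat B\|_1.$$

First, taking directional derivatives of (4) in each block gives the optimality condition

$$G(\hat B)=\hat B+\hat h\hat z\quad\text{for some sign }\hat z\text{ of }\hat B.\tag{5}$$

Second, $\hat\Sigma\ge0$, and $\hat\Sigma_{jj}\le I$ by Assumption 2. Applying the Cauchy–Schwarz inequality to $\langle a,\hat\Sigma v\rangle$, with $a$ a unit vector supported on block $j$, gives

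$$\|(\hat\Sigma v)_j\|^2\le\langle v,\hat\Sigma v\rangle\qquad(v\in\mathcal B).\tag{6}$$

## 4. Theory

In this section, we state one probabilistic and one deterministic lemma. We then derive the selection theorem and its consequences, and finally examine the implicit constants.

### 4.1. Two Key Lemmas

The first lemma is an explicit version of Lemma 1 of LLLZ.

**Lemma 1.** Suppose Assumption 2 holds. For all nonempty sets $A,A'$ of nodes and all $t>0$,

$$P\big(\|\hat\Sigma_{AA'}-\Sigma_{AA'}\|>t\big)\le6\exp\Big(-\frac{nt^2}{72|A||A'|}\Big).$$

The second says that a single operator $B$ near $\beta$, with $G(B)$ near $\xi$, forces correct selection. From now on, let $\gamma=\eta b/4$.

**Lemma 2.** Suppose Assumptions 1–5 hold and $\lambda\le1$. Let $u\in\mathcal B$ be supported on $N$, and put $d=G(\beta+u)-\xi$. If

$$\|d_N\|+4(h/b)\|u\|\le\gamma\lambda^{1/2}\qquad\text{and}\qquad\|d_j\|\le\gamma\quad(j\in N^c),\tag{7}$$

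then $\hat N=N$.

For $u=-\lambda w$, the population part of $d$ cancels exactly, and what remains is controlled by Lemma 1.

### 4.2. Neighborhood Selection and Graph Estimation

**Theorem 1.** Suppose Assumptions 1–5 hold, and

$$\lambda^{1/2}\le K_0\,b^2h^{-1}s^{-1/2},\qquad K_0=\eta/(32c_1).\tag{8}$$

Then $\lambda\le1$ and, for every $n$,

$$P(\hat N\ne N)\le6e^{-\theta n\lambda^3}+6(p-s-1)e^{-\theta n\lambda^2},\qquad\theta=\theta_i=\Big\{\frac{\eta b}{96s(1+2h)}\Big\}^2.$$

We next put this in the form of Theorem 5 of LLLZ.

**Corollary 1.** Suppose Assumptions 1–5 and (1) hold. Suppose either that $K\le K_0$, or that $K$ is arbitrary and $\min(b/h,\lambda/b^2)\to0$. Then, for all large $n$, (8) holds and

$$P(\hat N\ne N)\le6(p-s)\exp(-c_2n\lambda^3b^2s^{-4})\le6(p-s)\exp(-c_2n\lambda^3b^6h^{-4}s^{-19/2}),$$

where $c_2=\{\eta/(96+192c_1)\}^2$.

Since $\lambda\to0$ in the original theorem, every $K$ is allowed when $b$ is bounded away from zero, and also when $s\to\infty$. The size of $K$ matters only if, along a subsequence, $s$ is bounded and $b\asymp h\asymp\lambda^{1/2}\to0$. Section 4.4 shows that a restriction is necessary there, and that the factor $c_2$ can be removed.

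**Corollary 2.** If the conditions of Theorem 1 hold at every node, then

$$P(\hat{\mathsf E}\ne\mathsf E)\le6p^2\exp\big(-n\lambda^3\min_i\theta_i\big).$$

This gives Theorem 6 of LLLZ. They deduce that theorem from (2) by treating $s$, $b$ and $h$ as constants. In that setting, with $s$ bounded and $b$ bounded away from zero over the nodes, $\min_i\theta_i$ is bounded away from zero and (8) follows from $\lambda\to0$.

### 4.3. Partially Observed Random Functions

Suppose the sample covariance operators are computed from estimated curves. Facts (5) and (6) still hold, and hence so does Lemma 2. Theorem 7 of LLLZ assumes a bound of the form in Lemma 1, with $n$ replaced by $n^\alpha$. The proof of Theorem 1 uses the distribution of the data only through that bound. Theorem 1 and both corollaries therefore hold in this setting, with $n^\alpha$ in place of $n$ and adjusted constants.

### 4.4. The Implicit Constants

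We first consider the exponent. It is customary to read (2) with an unspecified constant in the exponent, as in Corollary 1. A second application of Lemma 2 shows that (2) also holds exactly as written.

**Theorem 2.** Suppose the conditions of Theorem 1 hold, and let $q=b^4h^{-2}s^{-4}$. There are $c_3,c_4>0$, depending only on $\eta$ and $c_1$, such that

$$P(\hat N\ne N)\le8(p-s)\exp(-c_3qn\lambda^2)\quad\text{whenever }qn\lambda^3\ge c_4.$$

Consequently, if $\lambda\le c_3$, then $P(\hat N\ne N)\le8e^{c_4}(p-s)\exp(-qn\lambda^3)$ for every $n$.

As $q\ge b^6h^{-4}s^{-19/2}$, the last bound implies (2) with no extra factor in the exponent.

We next consider $K$. The following example shows that Theorem 5 of LLLZ is false if $K$ is allowed to be arbitrary in the boundary regime.

**Example 1.** Let $W,Z,\varepsilon_1,\dots,\varepsilon_6$ be independent symmetric random signs, let $M=1000$, and let $\sigma,\tau>0$. Define

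$$\begin{aligned}
X_1&=\big(MW,\ \sigma(Z+\varepsilon_1)\big),&X_2&=Z+\varepsilon_2,\\
X_3&=\big(W/M+M\varepsilon_3,\ 2.1Z\big),&X_4&=(Z+\tau\sigma\varepsilon_4)/M,\\
X_5&=\big(M\sigma X_{11}+M\varepsilon_5,\ \sigma X_2+M\varepsilon_6\big),
\end{aligned}$$

where $X_{jk}$ is coordinate $k$ of $X_j$. Regard these as coordinates of random functions in spaces of dimension one or two. Use the bounded kernel $\langle\pi x,\pi x'\rangle$, where $\pi$ is the radial projection onto a fixed ball containing all the values. Take $i=5$ and $\lambda=5\sigma^2$.

For a suitable constant $\tau$, and for $\sigma=\sigma_n\to0$ slowly enough, Assumptions 1–5 hold at all five nodes with fixed constants, (1) holds with a fixed $K$, and the right side of (2) tends to zero. Nevertheless, $P(\hat N\ne N)\to1$.

## 5. Discussion

The proof is short because it compares the estimator with a point whose optimality residual can be written down. A restricted minimizer must itself be analyzed before it can be used, whereas $\beta-\lambda w$ is given by the assumptions. One inequality then controls the coefficients, the selection threshold $\hat h$, and the gradient on every inactive block.

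Theorem 2 also widens the range of dimensions. With $s$, $b$ and $h$ treated as constants, the graph is recovered with probability tending to one if $\lambda\to0$, $n\lambda^3\to\infty$ and $\log p=o(n\lambda^2)$. Bound (2) instead needs $\log p$ to be at most of order $n\lambda^3$. We do not claim that the condition $n\lambda^3\to\infty$, the powers of $s$, or the value of $K_0$ are optimal.

## Supplementary Appendix

### S1. Proof of the Selection Theorem

**Proof of Proposition 1.** By Assumption 1, $\Sigma_{NN}\beta=\Sigma_{Ni}$. Hence the residual $f(X_i)-(\beta f)(X_N)$ is uncorrelated with every member of $\mathcal H_N$. By (3), it is then uncorrelated with every member of $\mathcal H_{N^c}$ as well. Thus $\Gamma=\Sigma\beta$.

The formula for $\xi_j$ on $N$ is Assumption 4. For $j\in N^c$, we have $\xi_j=(D_jC_{jN}C_{NN}^{-1})(C_{NN}D_Nw)$, and Assumption 5 bounds its norm. Clearly $sb\le h$. Each $\Sigma_{jk}$ has operator norm at most $1$, so for $j\in N$ we have $h\le\|\xi_j\|\le\|w\|_1\le c_1s$. ∎

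**Proof of Lemma 1.** We use Hoeffding's inequality in a separable Hilbert space (Pinelis 1994, Theorem 3.5): if $EY=0$ and $\|Y\|\le m$, then $P(\|E_nY\|\ge t)\le2\exp\{-nt^2/(2m^2)\}$.

The vectors $U=\phi_A/|A|^{1/2}$ and $V=\phi_{A'}/|A'|^{1/2}$ have norm at most $1$, so

$$\frac{\|\hat\Sigma_{AA'}-\Sigma_{AA'}\|}{(|A||A'|)^{1/2}}\le\|(E_n-E)(U\otimes V)\|+\|(E_n-E)U\|+\|(E_n-E)V\|.$$

Apply the inequality to each term, with $m=2$ and threshold $t/\{3(|A||A'|)^{1/2}\}$. ∎

**Proof of Lemma 2.** Put $\tilde B=\beta+u$ and $\tilde h=\|\tilde B\|_1$. Since $s\le h/b$, (7) gives $|\tilde h-h|\le s^{1/2}\|u\|\le\gamma$. Both $b$ and $\eta h$ are at least $4\gamma$, so Proposition 1 and (7) give

$$\|\tilde B_j\|\ge3\gamma\quad(j\in N),\qquad\|G_j(\tilde B)\|\le h-3\gamma\le\tilde h-2\gamma\quad(j\in N^c).\tag{S1}$$

*Step 1: $\tilde B$ nearly satisfies (5).* Let $\tilde z_j=\tilde B_j/\|\tilde B_j\|$ on $N$, and $\tilde z_j=G_j(\tilde B)/\tilde h$ on $N^c$. By (S1), $\tilde z$ is a sign of $\tilde B$. The residual $r=G(\tilde B)-\tilde B-\tilde h\tilde z$ vanishes on $N^c$, and for $j\in N$,

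$$r_j=d_j-u_j-(\tilde h-h)\tilde z_j-h\Big(\frac{\tilde B_j}{\|\tilde B_j\|}-\frac{\beta_j}{\|\beta_j\|}\Big).$$

The difference of the two unit vectors has norm at most $2\|u_j\|/\|\beta_j\|$. Therefore, by (7),

$$\|r\|\le\|d_N\|+(1+s+2h/b)\|u\|\le\gamma\lambda^{1/2}.$$

*Step 2: Comparison with $\hat B$.* Let $v=\hat B-\tilde B$. By (5),

$$\lambda^{-1}\hat\Sigma v+v+(\hat h\hat z-\tilde h\tilde z)=r.$$

Take the inner product with $v$. Because $\hat z$ and $\tilde z$ are signs, $\langle\hat h\hat z-\tilde h\tilde z,v\rangle\ge\hat h^2-2\hat h\tilde h+\tilde h^2$. Hence

$$\lambda^{-1}\langle v,\hat\Sigma v\rangle+\|v\|^2+(\hat h-\tilde h)^2\le\|r\|\,\|v\|.\tag{S2}$$

This implies $\|v\|\le\|r\|$, so each term on the left is at most $\gamma^2\lambda$. Using $\lambda\le1$ and (6), we obtain, for all $j$,

$$\|v\|\le\gamma,\qquad|\hat h-\tilde h|\le\gamma,\qquad\|G_j(\hat B)-G_j(\tilde B)\|\le\gamma.$$

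Combine these bounds with (S1). For $j\in N$, they give $\hat B_j\ne0$. For $j\in N^c$, they give $\|G_j(\hat B)\|\le\hat h$. This forces $\hat B_j=0$, since otherwise (5) would give $\|G_j(\hat B)\|=\|\hat B_j\|+\hat h>\hat h$. ∎

**Proof of Theorem 1.** Since $b\le\min(h,c_1)$, (8) implies $\lambda\le1$. Take $u=-\lambda w$ in Lemma 2. By (8) and $\|w\|\le c_1s^{1/2}$,

$$4(h/b)\|\lambda w\|\le\gamma\lambda^{1/2}/2,\tag{S3}$$

and in particular $\|\beta-\lambda w\|_1\le2h$. As $\Gamma-\Sigma(\beta-\lambda w)=\lambda\xi$, we have $d=e/\lambda$, where

$$e=(\hat\Gamma-\Gamma)-(\hat\Sigma-\Sigma)(\beta-\lambda w).$$

Thus (7) holds provided that

$$\|e_N\|\le\gamma\lambda^{3/2}/2\qquad\text{and}\qquad\|e_j\|\le\gamma\lambda/2\quad(j\in N^c).$$

For every set $A$ of nodes other than $i$, we have $\|e_A\|\le(1+2h)\|\hat\Sigma_{A\bar N}-\Sigma_{A\bar N}\|$. By Lemma 1 and $|\bar N|\le2s$, the first requirement fails with probability at most $6\exp(-\theta n\lambda^3)$. Each of the other $p-s-1$ fails with probability at most $6\exp(-\theta n\lambda^2)$. ∎

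**Proof of Corollaries 1 and 2.** Let $\rho=\lambda^{1/2}hs^{1/2}/b^2$, so that (8) reads $\rho\le K_0$. By (1), $\rho\le Kb/h\le K$. Since $s\le h/b$, also $\rho^2\le(\lambda/b^2)(h/b)^3$, and hence $\rho^5\le K^3\lambda/b^2$. Either alternative in Corollary 1 therefore gives (8) for large $n$.

The bounds in Corollary 1 follow from Theorem 1, using $\lambda\le1$, $1+2h\le(1+2c_1)s$ and $b\le h$. Corollary 2 is a union bound over the nodes. ∎

### S2. Proof of Theorem 2

We add a correction for the noise to the comparison point. The weighted norm used below is standard in kernel ridge regression (Caponnetto and De Vito 2007).

Keep $e$ from the proof of Theorem 1, and put

$$x=(\hat\Sigma_{NN}+\lambda I)^{-1}e_N,\qquad\nu^2=\langle x,e_N\rangle=\langle x,\hat\Sigma x\rangle+\lambda\|x\|^2.$$

Take $u=x-\lambda w$ in Lemma 2. Then $d=(e-\hat\Sigma x)/\lambda$, so $d_N=x$, and $\|d_j\|\le(\|e_j\|+\nu)/\lambda$ by (6). In view of (S3) and $\|x\|\le\nu\lambda^{-1/2}$, condition (7) holds if

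$$\nu\le\gamma\lambda b/(10h)\qquad\text{and}\qquad\|e_j\|\le\gamma\lambda/2\quad(j\in N^c).$$

As before, each condition on $e_j$ fails with probability at most $6\exp(-\theta n\lambda^2)$, and $\theta\ge c_2q$.

Let $T=(\Sigma_{NN}+\lambda I)^{-1/2}$. By Lemma 1, $\|\hat\Sigma_{NN}-\Sigma_{NN}\|\le\lambda/2$ except with probability $6\exp\{-n\lambda^2/(288s^2)\}$, and $s^{-2}\ge q/c_1^2$. On this event, $\nu^2\le2\|Te_N\|^2$. It therefore suffices to show

$$\|Te_N\|\le\gamma\lambda b/(15h)=\eta\lambda s^2q^{1/2}/60.\tag{S4}$$

Let $U=T(\phi_N-E\phi_N)$, and let $R$ be the centered version of $\{\phi_i-(\beta-\lambda w)^*\phi_N\}/(2+4h)$. Then $\|U\|\le2(s/\lambda)^{1/2}$, $E(U\otimes U)\le I$, and $\|R\|\le1$. With $Y_1=U\otimes R-E(U\otimes R)$ and $Y_2=U$,

$$\|Te_N\|=(2+4h)\|E_nY_1-E_nU\otimes E_nR\|\le(2+4c_1)s\big(\|E_nY_1\|+\|E_nY_2\|\big).$$

Each of $Y=Y_1,Y_2$ is centered, has norm at most $m=4(s/\lambda)^{1/2}$, and satisfies $E\langle a,Y\rangle^2\le\|a\|^2$ for all $a$. For $Y_1$, the last property follows from $E\langle a^*U,R\rangle^2\le E\|a^*U\|^2\le\|a\|^2$.

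For any $Y$ with these three properties, Talagrand's inequality in the form of Bousquet (2002, Theorem 2.3), applied to the linear functionals of norm at most one, states that $S=n\|E_nY\|$ satisfies

$$P\big[S\ge ES+\{2y(n+2mES)\}^{1/2}+my/3\big]\le\exp(-y)\qquad(y>0).$$

Here $ES\le mn^{1/2}$. Take $y=c_3qn\lambda^2$, and use $qn\lambda^3\ge c_4$ and $q\lambda\le c_1^2$. With probability at least $1-\exp(-y)$,

$$\|E_nY\|\le\frac{2m}{n^{1/2}}+\Big(\frac{2y}{n}\Big)^{1/2}+\frac{4my}{3n}\le\big\{8c_4^{-1/2}+(2c_3)^{1/2}+6c_1c_3\big\}\lambda(sq)^{1/2}.$$

Thus (S4) holds with probability at least $1-2\exp(-y)$ if $c_3$ is small and $c_4$ is large. Taking also $c_3\le\min\{c_2,1/(288c_1^2)\}$ and adding the failure probabilities proves the first assertion. The second follows from the first when $qn\lambda^3\ge c_4$. Otherwise its right side exceeds one. ∎

### S3. Verification of Example 1

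Dividing the kernels and $\lambda$ by a common constant changes only $c_1$ and $K$, so we ignore the normalization in Assumption 2. The kernels are linear on the data, and all operators are matrices. The joint covariance matrix is nonsingular, which gives Assumption 1.

The eight coordinates form two independent linear tree models. One is the path $X_{51},X_{11},X_{31}$. The other joins $X_{32}$ to $X_{12}$, $X_2$ and $X_4$, and joins $X_2$ to $X_{52}$. Hence

$$N_1=N_2=\{3,5\},\quad N_3=\{1,2,4\},\quad N_4=\{3\},\quad N_5=\{1,2\}.$$

Limits and order symbols below refer to $\sigma\to0$.

*Assumptions 3 and 4.* Every $C_{NN}$ has a nonsingular limit, which gives Assumption 3. For Assumption 4, we must bound

$$w=\Sigma_{NN}^{-1}H\beta=D_N^{-1}C_{NN}^{-1}D_N^{-1}H\beta.$$

At nodes 1, 2 and 4, $H\beta$ is bounded and $\Sigma_{NN}$ has a nonsingular limit. At node 5, $D_N^{-1}H\beta=O(\sigma)$ and $D_N^{-1}=O(1/\sigma)$.

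At node 3, the coefficient of $X_{31}$ on $X_{11}$ is $M^{-2}$, and those of $X_{32}$ on $(X_{12},X_2,X_4)$ are

$$2.1\,(\tau^2\sigma,\ \tau^2\sigma^2,\ M)/(1+3\tau^2\sigma^2).$$

Thus $H_j=\bar H_j+O(\sigma^2)$ for $j=1,4$, where the limits $\bar H_j$ do not depend on $\tau$. Choose $\tau^2=M^2\bar H_4/\bar H_1$.

Since $D_N^{-1}H\beta$ is bounded, so is $D_Nw$. Entries of $w$ linking the two trees vanish, so only the entry $w'$ linking $X_{32}$ to $X_{12}$ could be unbounded. Let $w''$ be the entry linking $X_{32}$ to $X_4$. In the $X_{32}$ column of $\Sigma_{NN}w=H\beta$, subtract $M$ times the $X_4$ equation from $1/\sigma$ times the $X_{12}$ equation. This gives

$$\sigma w'-\tau^2\sigma^2w''/M=2.1(\tau^2\bar H_1-M^2\bar H_4)+O(\sigma^2)=O(\sigma^2),$$

so $w'$ is bounded too.

*Assumption 5.* Let

$$\alpha=\max_{j\in N^c}\|D_jC_{jN}C_{NN}^{-1}\|,\qquad\omega=\|D_N^{-1}H\beta\|/h.$$

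The assumption reads $\alpha\omega\le1-\eta$. The matrix in $\alpha$ contains the coefficients in the regression of $X_j$ on the standardized coordinates of $X_N$. Using also $\|(H\beta)_j\|/h=1+\|\beta_j\|/h$, we obtain the following upper bounds.

| Node | $\limsup\alpha^2$ | $\limsup\omega^2$ |
|---|---|---|
| 1 | $1$ | $5M^{-2}$ |
| 2 | $M^{-2}$ | $(2/2.1)^2+M^{-2}$ |
| 3 | $0$ | finite |
| 4 | $1$ | $(2/2.1)^2$ |
| 5 | $1.4^2+M^{-2}$ | $(1+M^{-1})^2/2+4M^{-2}$ |

For the last row, the linear prediction of $2.1Z$ is $0.7(Z+\varepsilon_1)+0.7(Z+\varepsilon_2)$, whose standardized coefficients have norm $1.4$. The product in every row is below $0.99$. Hence Assumption 5 holds with $\eta=0.005$ for small $\sigma$.

*Failure of selection.* Let $\bar B$ minimize the population version of (4) at node 5. Let $\bar h=\|\bar B\|_1$ and $\bar G=(\Gamma-\Sigma\bar B)/\lambda$. Comparing objective values at $\bar B$ and $\beta$ gives $\bar h^2\le2h^2=O(\sigma^2)$. Reversing the signs of all variables in one tree preserves the objective, so by uniqueness neither $\bar B$ nor $\bar G$ has entries linking the two trees.

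Suppose that $\bar B_3=\bar B_4=0$. Write $a_1/\sigma$ and $\sigma-a_2$ for the coefficients of $X_{52}$ on $X_{12}$ and $X_2$. The residual of $X_{52}$ is then

$$a_2(Z+\varepsilon_2)-a_1(Z+\varepsilon_1)+M\varepsilon_6.$$

If $a_1\ne0$, the $X_{12}$ entry of the population version of (5) gives

$$a_2-2a_1=5(1+\bar h/\|\bar B_1\|)a_1,$$

so $a_2/a_1\ge12$. In all cases, then, $a_1=ta_2$ with $0\le t\le1/12$. For such $t$ we have $2.1(1-t)>2-t$, and so

$$\|\bar G_3\|\ge2.1|a_2-a_1|/\lambda\ge|2a_2-a_1|/\lambda=\|\bar G_2\|.$$

If $\bar B_2\ne0$, then $\|\bar G_2\|>\bar h$ by (5). If $\bar B_2=0$, then $a_2=\sigma$, and $\|\bar G_2\|\ge1/(5\sigma)>\bar h$ for small $\sigma$. Either way $\|\bar G_3\|>\bar h$, which contradicts (5) because $\bar B_3=0$. Thus $\bar B$ has a nonzero block outside $N_5$.

For fixed $\sigma$, the law of large numbers shows that $\bar B$ satisfies the sample condition (5) with a residual tending to zero. The argument giving (S2) then yields $\hat B\to\bar B$ in probability, so $P(\hat N\ne N)\to1$. By a diagonal argument, this remains true for a sequence $\sigma_n\to0$, which we may choose with $n\sigma_n^8\to\infty$.

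Finally, $s=2$, $b=\sigma_n$, $h=1001\sigma_n$ and $\lambda=5\sigma_n^2$. Hence (1) holds with a fixed $K$. The two exponents in (2) are of orders $n\sigma_n^6$ and $n\sigma_n^8$, and both diverge. ∎
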